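\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\pr}{pr}

\title{Not every purely measurable hierarchy of beliefs is a type: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Models of incomplete information use types in place of hierarchies of beliefs. The main theorem of \cite{Pinter} asserts that, over any measurable parameter space, the complete universal type space contains every coherent hierarchy. That theorem cannot be proved at full strength, because it is false. The negative answer is due to \cite{HS99}, whose example Pintér disputes. We give a short counterexample within Pintér's own definitions, for any set of at least two players. Its parameter space is a subset of the unit interval. We then prove the asserted conclusion, for any set of players, when the parameter space is a product of universally measurable subsets of Polish spaces. It follows that a hierarchy over an arbitrary measurable space can be represented by a type over an enlarged parameter space.
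\end{abstract}

\section{Introduction}

A player who is unsure about the parameters of a game has a belief about them, a belief about her opponents' beliefs, and so on. \cite{Harsanyi} proposes to encode this hierarchy in a single object, a type, which carries one belief about the parameters and the opponents' types. Each type unfolds into a hierarchy.\footnote{All hierarchies in this paper are coherent, and all beliefs are $\sigma$-additive.}

Two questions arise. (1) Is there a type space which contains all types? (2) Does each hierarchy come from a type? Under topological assumptions both answers are affirmative, see \cite{MZ}, \cite{BD} and \cite{Heifetz}. When the parameter space is only a measurable space, \cite{HS98} answer question (1) by constructing a universal type space, and \cite{Meier} proves that this space is complete.

On question (2) the purely measurable literature holds two opposite claims. \cite{HS99} construct a hierarchy which is not a type. \citet[Theorem 14]{Pinter} states that every hierarchy belongs to the complete universal type space, and argues that the example of Heifetz and Samet lies outside his beliefs space.

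We do not offer a simpler proof of Pintér's theorem, since \emph{the theorem is false as stated}. Our main result, Theorem \ref{negative}, exhibits a hierarchy in his beliefs space which occurs in no type space over the same parameter space. It needs only that there be at least two players. The conclusion is that of Heifetz and Samet; our contribution is a simpler construction, to which neither of Pintér's objections applies. It takes one Vitali set and two recursions, and it quotes no earlier counterexample.

The idea is the following. We take a probability space $S$ with a one-to-one measure preserving map $R : S \to S$ under which no point has an infinite chain of predecessors. A player is sure that, whatever the state $s$ is, her opponent is sure that the state is $R^{-1}s$, and is sure that she is sure that it is $R^{-2}s$, and so on. As $R$ preserves the measure, the finite parts of this description fit together. No state is compatible with all of them.

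We also prove two corrected forms of Pintér's statement, both for an arbitrary set of players. Theorem \ref{positive} restricts the parameter space and keeps the whole conclusion. Corollary \ref{enlarge} allows any parameter space, but takes the types over a larger one. Their proofs follow the classical route through the Kolmogorov Extension Theorem. Table \ref{summary} collects the results.

\begin{table}[h!]
\centering
\begin{tabular}{p{5.2cm}|c|l}
Parameter space $(S,\mathcal{A})$ & Types over & Answer \\
\hline
arbitrary (at least two players) & $S$ & no, in general \\
a product of universally measurable subsets of Polish spaces & $S$ & yes \\
arbitrary & $\{0,1\}^{\mathcal{A}}$ & yes
\end{tabular}
\caption{Is every hierarchy represented by a type?}
\label{summary}
\end{table}

Sections \ref{typespace} and \ref{beliefs} give the definitions and state the results. Section \ref{proofneg} contains the counterexample, and Section \ref{proofpos} proves the positive results. In Section \ref{related} we compare our construction with earlier work and identify a false step in Pintér's proof. Section \ref{conclusion} concludes. Appendix \ref{app} proves an extension lemma used only for the positive results.

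\section{The type space}\label{typespace}

\textit{Notation}: $N$ is a nonempty set of players, $0 \notin N$ stands for nature, and $N_0 = N \cup \{0\}$. The parameter space $(S,\mathcal{A})$ is a nonempty measurable space. Measurable sets are also called events. Products carry the product $\sigma$-field, subsets carry the trace $\sigma$-field, and Polish spaces carry the Borel $\sigma$-field.

$\Delta(X)$ is the set of probability measures on a measurable space $X$. Its $\sigma$-field is generated by the sets $\{\nu : \nu(A) \geq p\}$, where $A$ is an event and $p \in [0,1]$. For a measurable $u : X \to Y$ we define $\hat{u} : \Delta(X) \to \Delta(Y)$ by $\hat{u}(\nu) = \nu \circ u^{-1}$. The Dirac measure at $x$ is $\delta_x$. Both $\hat{u}$ and $x \mapsto \delta_x$ are measurable.

\begin{lemma}\label{dynkin}
Let $X$ and $Y$ be measurable spaces.
\begin{enumerate}
\item If $F \subseteq Y \times X$ is an event, then $(y,\nu) \mapsto \nu(\{x : (y,x) \in F\})$ is measurable on $Y \times \Delta(X)$.
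\item A map $b : Y \to \Delta(X)$ is measurable if $y \mapsto b(y)(A)$ is measurable for each $A$ in a field which generates the $\sigma$-field of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case the events for which the function is measurable form a Dynkin system. It contains the measurable rectangles in the first case and the given field in the second. By the $\pi$--$\lambda$ theorem it contains all events.
\end{proof}

The next two definitions restate Definitions 4, 5, 7 and 11 of \cite{Pinter}.

\begin{definition}\label{deftype}
A type space over $S$ consists of a set $\Omega$, $\sigma$-fields $\mathcal{M}_i$ $(i \in N_0)$ on $\Omega$, and maps $g$ and $f_i$ $(i \in N)$. With $\mathcal{M}_{-i} = \sigma(\bigcup_{j \in N_0 \setminus \{i\}} \mathcal{M}_j)$, we require that
\begin{enumerate}
\item $g : \Omega \to S$ be $\mathcal{M}_0$-measurable,
\item $f_i : \Omega \to \Delta(\Omega,\mathcal{M}_{-i})$ be $\mathcal{M}_i$-measurable,
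\item $f_i(\omega)(A) = 1$ whenever $\omega \in A' \subseteq A$ with $A' \in \mathcal{M}_i$ and $A \in \mathcal{M}_{-i}$.
\end{enumerate}
It is complete if every $f_i$ is onto.
\end{definition}

\begin{definition}
A type morphism between type spaces $\Omega$ and $\Omega'$ over $S$ is a map $\varphi : \Omega \to \Omega'$, measurable for $\sigma(\bigcup_{i \in N_0} \mathcal{M}_i)$ and $\sigma(\bigcup_{i \in N_0} \mathcal{M}'_i)$, such that $g' \circ \varphi = g$ and, for all $i \in N$, $\omega \in \Omega$ and $A \in \mathcal{M}'_{-i}$,
\[
\varphi^{-1}(A) \in \mathcal{M}_{-i} \quad \text{and} \quad f'_i(\varphi(\omega))(A) = f_i(\omega)(\varphi^{-1}(A)) \ .
\]
A type space is universal if each type space over $S$ has exactly one type morphism into it.
\end{definition}

\section{The beliefs space}\label{beliefs}

For all players $i$ simultaneously, define spaces $X^i_n$ and measurable maps $\pi^i_n : X^i_{n+1} \to X^i_n$ by
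\begin{align*}
X^i_0 &= S \ , & X^i_{n+1} &= S \times \prod_{j \neq i} \Delta(X^j_n) \ , \\
\pi^i_0 &= \pr \ , & \pi^i_{n+1}\big(s,(\nu^j)_{j \neq i}\big) &= \big(s,(\hat{\pi}^j_n(\nu^j))_{j \neq i}\big) \ .
\end{align*}
Here $j$ ranges over $N \setminus \{i\}$, and $\pr$ always denotes the $S$-coordinate.

\begin{definition}\label{defhier}
A hierarchy of beliefs of player $i$ is a sequence $\theta = (\theta_n)_{n \geq 0}$ with $\theta_n \in \Delta(X^i_n)$ and $\hat{\pi}^i_n(\theta_{n+1}) = \theta_n$ for all $n$. The hierarchies form a subspace $\Theta^i$ of $\prod_n \Delta(X^i_n)$. The beliefs space is $T = S \times \prod_{i \in N} \Theta^i$.
\end{definition}

This is Definition 13 of \cite{Pinter}: his $\Theta^i_n$ is $\Delta(X^i_n)$ and his $q^i_{n\,n+1}$ is $\hat{\pi}^i_n$.

Put $X^i = S \times \prod_{j \neq i} \Theta^j$, and define $p^i_n : X^i \to X^i_n$ by $p^i_0 = \pr$ and $p^i_{n+1}(s,(\theta^j)_{j \neq i}) = (s,(\theta^j_n)_{j \neq i})$. These maps identify $X^i$ with the set of sequences $(x_n) \in \prod_n X^i_n$ such that $\pi^i_n(x_{n+1}) = x_n$ for all $n$. The \emph{cylinders} $(p^i_n)^{-1}(A)$, where $A$ is an event of $X^i_n$, form a field which generates the $\sigma$-field of $X^i$.

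\begin{definition}
An inverse limit of $\theta \in \Theta^i$ is a measure $P \in \Delta(X^i)$ such that $\hat{p}^i_n(P) = \theta_n$ for all $n$.
\end{definition}

An inverse limit is prescribed on the cylinders, so there is at most one.

In a type space, define recursively
\begin{equation}\label{unfold}
\xi^i_0 = g \ , \qquad h^i_n(\omega) = f_i(\omega) \circ (\xi^i_n)^{-1} \ , \qquad \xi^i_{n+1} = \big(g,(h^j_n)_{j \neq i}\big) \ .
\end{equation}
By induction, $\xi^i_n : \Omega \to X^i_n$ is $\mathcal{M}_{-i}$-measurable, $h^i_n : \Omega \to \Delta(X^i_n)$ is $\mathcal{M}_i$-measurable, and $\pi^i_n \circ \xi^i_{n+1} = \xi^i_n$. Hence $h^i(\omega) = (h^i_n(\omega))_n$ lies in $\Theta^i$. It is the hierarchy which Pintér attaches to $\omega$ in the proof of his Proposition 18. We say that the type space \emph{contains} the hierarchies $h^i(\omega)$, and that a hierarchy \emph{is a type} if some type space over $S$ contains it.

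\begin{lemma}\label{necessary}
In any type space, $f_i(\omega) \circ (\xi^i)^{-1}$ is the inverse limit of $h^i(\omega)$, where $\xi^i = (g,(h^j)_{j \neq i}) : \Omega \to X^i$.
\end{lemma}

\begin{proof}
The map $\xi^i$ is $\mathcal{M}_{-i}$-measurable, and $p^i_n \circ \xi^i = \xi^i_n$.
\end{proof}

Pintér's Theorem 14 says that, for every $S$, the complete universal type space contains every element of every $\Theta^i$. His Lemma 15 says that each of these elements has an inverse limit. Our main result refutes both.

\begin{theorem}\label{negative}
There is a set $S \subseteq [0,1)$, with the trace of the Borel $\sigma$-field, such that if there are at least two players, then each player has a hierarchy of beliefs with no inverse limit. No type space over $S$ contains this hierarchy.
\end{theorem}

A subset of a Polish space is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Borel sets and analytic sets are examples.

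\begin{theorem}\label{positive}
Let $N$ be arbitrary, and let $S$ be the product of any family of nonempty universally measurable subsets of Polish spaces. Then the beliefs space $T$ is a complete universal type space, and it contains every hierarchy of every player.
\end{theorem}

For an arbitrary $(S,\mathcal{A})$ let $\bar{S} = \{0,1\}^{\mathcal{A}}$ and $\chi(s) = (1_A(s))_{A \in \mathcal{A}}$. Let $\bar{X}^i_n$ be the spaces built over $\bar{S}$, and define $\chi^i_n : X^i_n \to \bar{X}^i_n$ by
\[
\chi^i_0 = \chi \ , \qquad \chi^i_{n+1}\big(s,(\nu^j)_{j \neq i}\big) = \big(\chi(s),(\hat{\chi}^j_n(\nu^j))_{j \neq i}\big) \ .
\]

\begin{corollary}\label{enlarge}
For arbitrary $N$ and $S$, the map $\theta \mapsto (\hat{\chi}^i_n(\theta_n))_n$ is one-to-one on $\Theta^i$. Its values are hierarchies contained in the complete universal type space over $\bar{S}$.
\end{corollary}

\section{The proof of Theorem \ref{negative}}\label{proofneg}

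First we choose the parameter space.

\begin{lemma}\label{rotation}
There are a set $S \subseteq [0,1)$, a measure $\lambda \in \Delta(S)$ and a measurable map $R : S \to S$ such that $\lambda \circ R^{-1} = \lambda$ and $\bigcap_n R^n(S) = \emptyset$.
\end{lemma}

\begin{proof}
Consider $[0,1)$ with addition modulo $1$ and Lebesgue measure $\ell$. Fix an irrational $\alpha$. By the axiom of choice there is a set $V$ with exactly one point in each orbit $x + \mathbb{Z}\alpha$. Each $x$ is uniquely of the form $v + k(x)\alpha$ with $v \in V$ and $k(x) \in \mathbb{Z}$. Put
\[
S = \{x : k(x) \geq 0\} \ , \qquad R(s) = s + \alpha \ .
\]
The sets $R^n(S) = \{x : k(x) \geq n\}$ have empty intersection.

Let $B$ be a Borel set disjoint from $S$. For each $x$ we have $x + n\alpha \in S$ when $n$ is large. By dominated convergence,
\[
\ell(B) = \int 1_B(x + n\alpha) \, d\ell(x) \longrightarrow 0 \ ,
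\]
so $\ell(B) = 0$. Thus Borel sets with the same trace on $S$ differ by a null set, and Borel sets with disjoint traces meet in a null set. Therefore $\lambda(B \cap S) = \ell(B)$, for $B$ Borel, defines a probability measure on $S$. Finally, $R^{-1}(B \cap S) = (B - \alpha) \cap S$, so $R$ is measurable and preserves $\lambda$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{negative}]
Take $S$, $\lambda$ and $R$ from Lemma \ref{rotation}.

\smallskip
\noindent\emph{The hierarchy.} Define measurable maps $d^i_n : S \to X^i_n$ by
\[
d^i_0(s) = s \ , \qquad d^i_{n+1}(s) = \Big(R^{n+1}s,\big(\delta_{d^j_n(s)}\big)_{j \neq i}\Big) \ .
\]
They satisfy
\begin{equation}\label{shift}
\pi^i_n \circ d^i_{n+1} = d^i_n \circ R \ .
\end{equation}
Indeed, for $n = 0$ both sides equal $R$. If \eqref{shift} holds for $n$ and all players, then
\[
\pi^i_{n+1}(d^i_{n+2}(s)) = \Big(R^{n+2}s,\big(\delta_{d^j_n(Rs)}\big)_{j \neq i}\Big) = d^i_{n+1}(Rs) \ .
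\]
Put $\theta^i_n = \lambda \circ (d^i_n)^{-1} \in \Delta(X^i_n)$. Since $R$ preserves $\lambda$, identity \eqref{shift} gives $\hat{\pi}^i_n(\theta^i_{n+1}) = \theta^i_n$. So $\theta^i = (\theta^i_n)_n$ belongs to $\Theta^i$.

\smallskip
\noindent\emph{The events it is sure of.} For each player $i$ fix an opponent $i' \neq i$. Define $E^i_n \subseteq X^i_n$ by $E^i_0 = S$ and
\[
E^i_{n+1} = \Big\{ \big(s,(\nu^j)_{j \neq i}\big) : \nu^{i'}\big(\{x \in E^{i'}_n : R(\pr x) = s\}\big) = 1 \Big\} \ .
\]
We claim that, for all $i$ and $n$,
\[
\text{(a) } E^i_n \text{ is an event,} \qquad \text{(b) } d^i_n(S) \subseteq E^i_n \ , \qquad \text{(c) } \pr(E^i_n) \subseteq R^n(S) \ .
\]
This is clear for $n = 0$. Suppose it holds for $n$ and all players.

(a) The set $\{(s,x) \in S \times E^{i'}_n : R(\pr x) = s\}$ is an event of $S \times X^{i'}_n$, because $R(\pr x)$ and $s$ are real-valued measurable functions of $(s,x)$. Now apply point 1 of Lemma \ref{dynkin}.

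(b) The point $x = d^{i'}_n(s)$ lies in $E^{i'}_n$, and $R(\pr x) = R^{n+1}s$. The $S$-coordinate of $d^i_{n+1}(s)$ is $R^{n+1}s$ and its $i'$-coordinate is $\delta_x$. Hence $d^i_{n+1}(s) \in E^i_{n+1}$.

(c) A set of probability one is nonempty. So if $s \in \pr(E^i_{n+1})$, then $s = R(\pr x)$ for some $x \in E^{i'}_n$, and therefore $s \in R^{n+1}(S)$.

\smallskip
\noindent\emph{The contradiction.} By (a) and (b), $\theta^i_n(E^i_n) = 1$ for all $n$. An inverse limit of $\theta^i$ would thus give probability one to $\bigcap_n (p^i_n)^{-1}(E^i_n)$. This set is empty, since by (c) the $S$-coordinate of any of its points would lie in $\bigcap_n R^n(S)$. So $\theta^i$ has no inverse limit, and by Lemma \ref{necessary} no type space over $S$ contains it.
\end{proof}

\section{The proof of Theorem \ref{positive}}\label{proofpos}

The assumption on $S$ enters only through the following lemma, which is proved in Appendix \ref{app}.

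\begin{lemma}\label{limit}
Under the assumptions of Theorem \ref{positive}, every hierarchy of every player has an inverse limit.
\end{lemma}

The passage from inverse limits to types is standard. It is also the argument of Section 4 of \cite{Pinter}.

\begin{proposition}\label{canonical}
Suppose that every hierarchy of every player has an inverse limit. Then $T$ is a complete universal type space which contains all hierarchies.
\end{proposition}

\begin{proof}
Each $\Theta^i$ is nonempty, since there is a one-point type space over $S$. Let $b_i(\theta) \in \Delta(X^i)$ be the inverse limit of $\theta \in \Theta^i$. Its value on the cylinder $(p^i_n)^{-1}(A)$ is $\theta_n(A)$, so $b_i$ is measurable by point 2 of Lemma \ref{dynkin}. The map $b_i$ is onto, because any $P \in \Delta(X^i)$ is the inverse limit of the hierarchy $(\hat{p}^i_n(P))_n$.

Give $T$ the $\sigma$-fields $\mathcal{M}_i$, $i \in N_0$, induced by its coordinates. The projection of $T$ onto $X^i$ identifies $\Delta(T,\mathcal{M}_{-i})$ with $\Delta(X^i)$. For $t = (s,(\theta^i)_{i \in N})$ put $g(t) = s$ and $f_i(t) = b_i(\theta^i)$. Points 1 and 2 of Definition \ref{deftype} hold. So does point 3, as the only member of $\mathcal{M}_{-i}$ which includes a nonempty member of $\mathcal{M}_i$ is $T$. Thus $T$ is a complete type space.

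Induction in \eqref{unfold} gives $\xi^i_n(t) = p^i_n(s,(\theta^j)_{j \neq i})$ and $h^i_n(t) = \theta^i_n$. Hence
\begin{equation}\label{own}
t = \big(g(t),(h^i(t))_{i \in N}\big) \qquad \text{for all } t \in T \ ,
\end{equation}
and $T$ contains all hierarchies.

Now let $\Omega$ be any type space over $S$, and use its maps to form $\varphi = (g,(h^i)_{i \in N}) : \Omega \to T$. The coordinate of $\varphi$ with index $i \in N_0$ is $\mathcal{M}_i$-measurable, and $b_i(h^i(\omega)) = f_i(\omega) \circ (\xi^i)^{-1}$ by Lemma \ref{necessary}. So $\varphi$ is a type morphism. Any type morphism preserves $g$, and then, by induction in \eqref{unfold}, all the maps $\xi^i_n$ and $h^i_n$. By \eqref{own}, any type morphism from $\Omega$ to $T$ therefore equals $\varphi$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{positive}]
Combine Lemma \ref{limit} and Proposition \ref{canonical}.
\end{proof}

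\begin{proof}[The proof of Corollary \ref{enlarge}]
By induction the maps $\chi^i_n$ are measurable and commute with the maps $\pi^i_n$. So they carry hierarchies over $S$ to hierarchies over $\bar{S}$, and Theorem \ref{positive} applies to $\bar{S}$.

For injectivity it suffices that each event of $X^i_n$ be the preimage of an event under $\chi^i_n$. These preimages form a $\sigma$-field, so we check generators, by induction on $n$. The condition $s \in A$ says that the $A$-coordinate of $\chi(s)$ is $1$. If $A = (\chi^j_n)^{-1}(A')$, then the condition $\nu^j(A) \geq p$ says that $\hat{\chi}^j_n(\nu^j)(A') \geq p$.
\end{proof}

\section{Related papers}\label{related}

The closest work is \cite{HS99}, who first showed that a coherent hierarchy need not be a type. They start from the classical example of consistent measures with no inverse limit, which goes back to \cite{AJ} and appears in \cite{Halmos}. It uses sets $A_0 \supseteq A_1 \supseteq \cdots$ of outer measure one with empty intersection, and measures on the diagonals of the products $A_0 \times \cdots \times A_n$. Heifetz and Samet embed this system in the hierarchies over $\prod_n A_n$. For related results in the language of coalgebras, see \cite{Viglizzo}.

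Two of our ingredients come from this line of work. The sets $R^n(S)$ form a sequence of the classical kind, obtained by the usual Vitali construction. The use of Dirac beliefs to store states in a hierarchy follows Heifetz and Samet. The simplification is to let one measure preserving map generate all the sets. The infinite product, the diagonal measures and their embedding are then no longer needed, and coherence becomes the single identity \eqref{shift}.

\bigskip

\citet[Section 5]{Pinter} makes two objections to the earlier example. The first is that a certain diagonal is not measurable. He shows this for a version of the example whose parameter space is $[0,1]$, and by Theorem \ref{positive} there is indeed no counterexample over that space. But his theorem is asserted for all measurable spaces, including our $S$. Each $\theta^i_n$ is the image of a probability measure under a measurable map, so it is a belief in his sense. The second objection concerns a reordering of the factors of an infinite product. Our construction has no such step.

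His own proof aims to show that hierarchies are, after an extension of their measures, \emph{$\varepsilon$-complete}. This means that the preimage of an arbitrary set under a connecting map has the same outer measure as the set. Our hierarchy lacks this property already at the first level. The set $V = S \setminus R(S)$ has positive outer measure under $\theta^i_0 = \lambda$, because countably many translates of $V$ cover $[0,1)$. By (c), however, $(\pi^i_0)^{-1}(V)$ is disjoint from $E^i_1$, so its outer measure under $\theta^i_1$ is zero.

One false step is his Lemma 28, on which the proof of $\varepsilon$-completeness relies. It states that restricting probability measures to a sub-$\sigma$-field is a closed map for the topologies of pointwise convergence on events. Take $\{0,1,2,\ldots\}$ with all subsets measurable, the sub-$\sigma$-field generated by $\{0\}$, and
\[
Z = \{\nu_k : k \geq 1\} \ , \qquad \nu_k = \tfrac{1}{k}\,\delta_0 + \big(1 - \tfrac{1}{k}\big)\,\delta_k \ .
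\]
For each $m$ we have $\nu_k(\{m\}) \to 0$, whereas every probability measure gives positive mass to some $m$. So every probability measure has a neighborhood which meets $Z$ in a finite set. As the topology is Hausdorff, $Z$ is closed. Identify a restricted measure with the mass it gives to $\{0\}$. The image of $Z$ is then $\{1/k : k \geq 1\}$, which is not closed in $[0,1]$.

\bigskip

Theorem \ref{positive} is a variant of the results of \cite{MZ} for compact spaces, \cite{BD} for Polish spaces, and \cite{Heifetz} for compact regular beliefs on Hausdorff spaces. We claim no new method for it, nor that its assumption on $S$ is necessary. Corollary \ref{enlarge} does not conflict with Theorem \ref{negative}, because $\bar{S}$ has states which correspond to no point of $S$.

\section{Conclusion}\label{conclusion}

With two or more players, coherence alone does not make a purely measurable hierarchy a type, even when the parameter space is a subset of the unit interval. The main theorem of \cite{Pinter} therefore has to be modified. It becomes true if the parameter space is a product of universally measurable subsets of Polish spaces, or if the types may be taken over the enlarged parameter space $\{0,1\}^{\mathcal{A}}$.

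\appendix

\section{The proof of Lemma \ref{limit}}\label{app}

A measurable space is \emph{standard Borel} if it is isomorphic to a Borel subset of a Polish space. Besides Carathéodory's Extension Theorem we use two textbook facts.

\begin{enumerate}
\item[(F1)] Measurable subsets and countable products of standard Borel spaces are standard Borel. If $B$ is standard Borel, then so is $\Delta(B)$, and the diagonal of $B \times B$ is measurable \citep[Sections 12, 13 and 17]{Kechris}.

\item[(F2)] (Kolmogorov Extension Theorem.) Let $B_0,B_1,\ldots$ be standard Borel, and let $Q_n \in \Delta(B_0 \times \cdots \times B_n)$ be such that each $Q_n$ is the marginal of $Q_{n+1}$. Then some $Q \in \Delta(\prod_n B_n)$ has all the $Q_n$ as marginals \citep[Theorem 6.14]{Kallenberg}.
\end{enumerate}

Call a measurable space \emph{tame} if each probability measure on it gives probability one to some event which is standard Borel in its trace $\sigma$-field.

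\begin{lemma}\label{tame}
Universally measurable subsets of Polish spaces are tame. Countable products of tame spaces are tame. If $X$ is tame, then so is $\Delta(X)$.
\end{lemma}

\begin{proof}
Let $X$ be universally measurable in a Polish space $Y$, and let $\mu \in \Delta(X)$. Put $\mu'(B) = \mu(B \cap X)$ for Borel $B \subseteq Y$. There are Borel sets $B \subseteq X \subseteq B'$ with $\mu'(B) = \mu'(B')$. Hence $\mu(B) = \mu'(B') = 1$.

For a measure on a countable product of tame spaces, choose a standard Borel event of probability one for each marginal. The product of these events is standard Borel and has probability one.

Finally, let $X$ be tame and $P \in \Delta(\Delta(X))$. Then $m(A) = \int \nu(A) \, dP(\nu)$ is a probability measure on $X$. Choose a standard Borel event $B$ with $m(B) = 1$. The event $\{\nu : \nu(B) = 1\}$ has $P$-probability one, and it is isomorphic to $\Delta(B)$, which is standard Borel.
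\end{proof}

\begin{lemma}\label{countable}
If $S$ is tame and $N$ is countable, then every hierarchy has an inverse limit.
\end{lemma}

\begin{proof}
Let $\theta \in \Theta^i$; we drop the superscript $i$. By Lemma \ref{tame} all the spaces $X_n$ are tame. Choose standard Borel events $B_n \subseteq X_n$ with $\theta_n(B_n) = 1$. Replacing $B_{n+1}$ by $B_{n+1} \cap \pi_n^{-1}(B_n)$ successively, we may assume that $\pi_n(B_{n+1}) \subseteq B_n$.

Let $Q_n$ be the image of $\theta_n$, restricted to $B_n$, under the map $x_n \mapsto (x_0,\ldots,x_n)$, where $x_m = \pi_m(x_{m+1})$ for $m < n$. These measures are consistent, so (F2) gives a measure $Q$ on $\prod_n B_n$. The sequences with $x_n = \pi_n(x_{n+1})$ for all $n$ form an event of $Q$-probability one. This event is a subspace of $X^i$, and the image of $Q$ under its inclusion is an inverse limit of $\theta$.
\end{proof}

As in the usual proof of Kolmogorov's theorem for uncountable products, the general case follows because an event involves only countably many coordinates.

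\begin{proof}[The proof of Lemma \ref{limit}]
Let $S = \prod_{k \in K} S_k$, and fix $i \in N$ and $\theta \in \Theta^i$. Fix also a point $a \in S$ and a hierarchy $\tau^l \in \Theta^l$ for each player $l$, for instance those of a one-point type space.

Consider the pairs $c = (L,J)$ of countable sets $L \subseteq K$ and $J \subseteq N$ with $i \in J$, ordered by inclusion. Any countably many pairs have an upper bound. For $j \in J$, let $X^j_n(c)$ and $X^j(c)$ be the spaces of Section \ref{beliefs} for the parameter space $\prod_{k \in L} S_k$ and the set of players $J$.

We define measurable maps $r^j_n : X^j_n \to X^j_n(c)$ and $e^j_n : X^j_n(c) \to X^j_n$, which depend on $c$. Let $r^j_0 = r_0$ drop the coordinates outside $L$, and let $e^j_0 = e_0$ fill them in from $a$. Then put
\begin{align*}
r^j_{n+1}\big(s,(\nu^l)_{l \in N \setminus \{j\}}\big) &= \big(r_0(s),(\hat{r}^l_n(\nu^l))_{l \in J \setminus \{j\}}\big) \ , \\
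e^j_{n+1}\big(s,(\nu^l)_{l \in J \setminus \{j\}}\big) &= \big(e_0(s),(\hat{e}^l_n(\nu^l))_{l \in J \setminus \{j\}},(\tau^l_n)_{l \in N \setminus J}\big) \ .
\end{align*}
By induction, $r^j_n \circ e^j_n$ is the identity, and both families of maps commute with the maps $\pi^j_n$. In particular $(\hat{r}^i_n(\theta_n))_n$ is a hierarchy of the smaller model. By Lemmas \ref{tame} and \ref{countable} it has an inverse limit on $X^i(c)$. Let $P_c \in \Delta(X^i)$ be the image of this limit under the measurable map $(x_n)_n \mapsto (e^i_n(x_n))_n$.

Call an event $A \subseteq X^j_n$ \emph{$c$-determined} if $j \in J$ and $A = (r^j_n)^{-1}(A')$ for some event $A'$. In that case $(e^j_n)^{-1}(A) = A'$. So for $c$-determined $A \subseteq X^i_n$ we get
\begin{equation}\label{agree}
P_c\big((p^i_n)^{-1}(A)\big) = \hat{r}^i_n(\theta_n)(A') = \theta_n(A) \ .
\end{equation}

Every event of every $X^j_n$ is $c$-determined for all sufficiently large $c$. Indeed, the events with this property form a $\sigma$-field, because countably many pairs have an upper bound. This $\sigma$-field contains the events which depend on one coordinate of $S$. By induction on $n$ it also contains the remaining generators $\{\nu^l(A) \geq p\}$, since $\nu^l(A) = \hat{r}^l_{n-1}(\nu^l)(A')$ when $A = (r^l_{n-1})^{-1}(A')$.

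Consequently, for any countable list of events $A \subseteq X^i_n$, with $n$ varying, a single probability measure $P_c$ satisfies \eqref{agree} for all of them. The formula $P((p^i_n)^{-1}(A)) = \theta_n(A)$ therefore gives a well-defined, $\sigma$-additive probability on the field of cylinders. Its Carathéodory extension is an inverse limit of $\theta$.
\end{proof}

\end{document}
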